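# Worst-Case Regret Bounds for Exploration via Randomized Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized least squares value iteration explores by exactly solving a noisy copy of the estimated MDP. This paper asks what happens when that copy is instead given to policy iteration, started from the previous policy and stopped after $J$ steps. Consider tabular MDPs with $S$ states and horizon $H$, under the standard tuning of the noise. If the noise is fresh in every episode, a polynomial regret bound holds if and only if $J\ge H$. One step per episode suffices if each noise draw is kept for $H$ episodes. If the noise drifts, with correlation $1-\delta$ between episodes, then for $2\le J\le H-2$ the critical drift is $\delta\approx S^{-1/2}$, up to logarithms and powers of $H$.

## 1 Introduction

Part of the appeal of exploration by randomized value functions [8, 9] is its modularity. One perturbs the training data and leaves the rest to an ordinary value learning method. Russo [10] gave the first worst-case regret bound for this idea, for randomized least squares value iteration (RLSVI). He describes the method as applying least squares policy iteration (LSPI) [6] to noisy data, and suggests that other learners could fill the same role. His analysis, however, uses an exactly optimal policy for each noisy problem. Later analyses [1, 15, 16] also run a full backward induction in every episode.

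A policy iteration method need not get that far. It evaluates its current policy, improves it a few times, and goes back to collecting data. For optimistic algorithms, incomplete planning is known to be enough: one greedy update per visited state [5] or one soft improvement step per episode [3, 11] gives efficient exploration. This paper asks how many improvement steps are needed when exploration comes from noise.

The answer depends on how the noise changes between episodes. With fresh noise, nothing can be saved. Stopping even one step short of $H$ causes linear regret for superpolynomially many episodes. With noise held fixed for $H$ episodes, a single step per episode is enough. One might expect a gradual refresh over about $H$ episodes to work equally well. It does not: noise that stays correlated for $S^{0.49}$ episodes can still fail, and the correlation time needed is of order $\sqrt S$.

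The cause is a quantity that appears in [10] only as a proof device: the value of the chosen policy under a second draw of the noise. Warm-started policy iteration computes this quantity at the start of every episode. A policy fitted to one draw accepts real losses in exchange for favorable noise. Under the next draw it keeps the losses and gives up some of the noise. Poorly explored regions can therefore look bad, and the agent must undo that impression before its steps run out. This is the downward bias of the double estimator [13], acting on exploration.

The closest positive result I know is that of Cassel et al. [4], who run policy optimization on an ensemble of perturbations, held fixed over epochs, and hedge over the ensemble. Here there is one policy and one perturbation. Autoregressive exploration noise has been used in policy search [14]. The failure shown here differs from the known harm of resampling within an episode (see, e.g., [12]), since our agent follows one policy throughout each episode.

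The lower bounds use polynomially many actions and state-dependent action sets, and I have not optimized their exponents. For drifting noise with $J=1$ or $J=H-1$, the upper bound applies but the critical drift remains open.

## 2 Problem formulation

An agent interacts for $K$ episodes with an unknown MDP that has $S$ states, horizon $H$, a fixed initial state and rewards in $[0,1]$. The setting is that of [10], except that the actions available in a given period and state may form any known nonempty subset of $\{1,\dots,A\}$. We call $z=(h,s,a)$ a *pair*, and write $R_z$ and $P_z$ for its mean reward and transition vector.

Let $V(\pi)$ be the value of a deterministic Markov policy from the initial state, let $V^*=\max_\pi V(\pi)$, and let $V_h^*$ be the optimal value function in period $h$. If $\pi^k$ is used in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K \mathbb E\big[V^*-V(\pi^k)\big].$$
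Throughout, $L=100\log(2HSAK)$ and $\tilde O$ hides powers of $L$. The standard normal distribution function is $\Phi$. The $\sigma$-field $\mathcal F_k$ contains everything up to the end of episode $k$.

**Notation for empirical estimates.** Let $n_k(z)$ count the visits to $z$ before episode $k$. Let $\hat R^k_z$ and $\hat P^k_z$ be the empirical means, both zero when $n_k(z)=0$.

We use the identity of [10, Lemma 3], which follows by unrolling the Bellman equations and also holds for substochastic transitions. For two models $(P',R')$ and $(P'',R'')$, with $d'_\pi(z)$ the probability that $\pi$ visits $z$ in the first,
$$V'(\pi)-V''(\pi)=\sum_z d'_\pi(z)\Big[R'_z-R''_z+\langle P'_z-P''_z,\,V''^{\,\pi}_{h+1}\rangle\Big].\tag{1}$$

## 3 Randomized Least Squares Policy Iteration

In episode $k$ the agent holds a standard Gaussian array $\xi^k$, indexed by pairs. Its perturbed MDP $\overline M^k$ has transitions $\hat P^k$ and rewards $\hat R^k_z+\sigma_k(z)\xi^k_z$. We keep the tuning of [10]:
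$$\sigma_k(z)=\sqrt{\frac{\beta_k}{n_k(z)+1}},\qquad \beta_k=\tfrac12SH^3\log(2HSAk).$$

> **Algorithm RLSPI.** Start with any policy $\pi^0$. In episode $k$:
> 1. Set $\pi\leftarrow\pi^{k-1}$.
> 2. Repeat $J\ge1$ times: evaluate $Q^\pi$ in $\overline M^k$, then set $\pi_h(s)\leftarrow\arg\max_aQ_h^\pi(s,a)$ for all $(h,s)$ at once.
> 3. Follow $\pi^k=\pi$ for the whole episode.

Each evaluation is a linear problem, as in LSPI. In a table it costs as much as backward induction, so the tabular case serves as a benchmark for methods built on policy evaluation. When $J\ge H$, the policy $\pi^k$ is optimal for $\overline M^k$.

Put $m=\lceil H/J\rceil$. We compare three noise schedules.

- **Fresh noise.** The $\xi^k$ are independent. For $J\ge H$ this is RLSVI.
- **Held noise.** An independent array is drawn every $m$ episodes and is kept in between.
- **Drifting noise.** $\xi^{k+1}=\rho\,\xi^k+\sqrt{1-\rho^2}\,\zeta^{k+1}$, where $\rho=1-\delta\in[0,1)$ and the $\zeta^k$ are independent standard Gaussian arrays. Fresh noise is the case $\delta=1$.

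For drifting noise we set $\tau=\lceil L/\delta\rceil$, so that $\rho^\tau\le e^{-L}$.

## 4 Main results

The first theorem gives two ways to explore efficiently with any number of improvement steps.

**Theorem 1.** *For every MDP and every $J\ge1$:*

*(a) With held noise,*
$$\mathrm{Regret}(K)=\tilde O\big(\sqrt m\,H^{5/2}S\sqrt{AK}+mH^{9/2}S^{5/2}A\big).$$

*(b) With drifting noise and $\delta\sqrt S\le 1/(6000\,m\sqrt H\,L^{3/2})$,*
$$\mathrm{Regret}(K)=\tilde O\big(H^{5/2}S\sqrt{AK}+H^{9/2}S^{3/2}A\,(S+1/\delta)\big).$$

Even for $J=1$, the leading term in (b) matches the bound of Agrawal, Chen and Jiang [1] for clipped RLSVI with full planning. It is above the minimax rate, which Xiong et al. [15] attain with full planning and a single shared noise variable.

The second theorem shows that the restrictions on the noise are needed.

**Theorem 2.** *There is a universal constant $\alpha$ with the following property. Suppose that $A\ge S^{17}$, $K\ge2S^{19}$ and $\delta\sqrt S\ge(HL)^\alpha$.*

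*(a) If the noise is fresh and $1\le J\le H-1$, then some MDP has $\mathrm{Regret}(K)\ge K/\sqrt S$.*

*(b) If the noise drifts and $2\le J\le H-2$, then some MDP has $\mathrm{Regret}(K)\ge\delta K/(8H)$.*

For example, fix $H$, take $A=S^{17}$, and let $\delta\ge S^{-0.49}$. For large $S$, the hypotheses allow $K$ as large as $\exp(S^c)$ for some $c>0$. This rules out every bound of the form $\mathrm{poly}(H,S,A)\,K^{1-\epsilon}$.

**Remark 1.** Held noise is fresh when $J\ge H$. Parts (a) therefore show that fresh noise admits a polynomial regret bound exactly when $J\ge H$. The conditions on $\delta$ in parts (b) match up to a power of $HL$.

## 5 Proof of Theorem 1

Let $v_k(\pi,x)$ be the value of $\pi$ under transitions $\hat P^k$ and rewards $\hat R^k_z+\sigma_k(z)x_z$. It is affine and nondecreasing in $x$. Put $f_k(x)=\max_\pi v_k(\pi,x)$.

We first show that the agent can afford to lose half of the expected optimism of exact planning. We then show that slow drift costs no more than this.

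**Progress against an arbitrary comparator.** Let $\nu\circ_h\pi$ follow $\nu$ in periods $1,\dots,h$ and $\pi$ afterwards. For $h\le0$ it equals $\pi$.

**Lemma 3.** *If $\pi'$ results from $\pi$ by one improvement step, then*
$$V_h^{\pi'}(s)\ge\max_aQ_h^\pi(s,a)\qquad\text{for all }h,s.\tag{2}$$
*Consequently, for all $\nu$ and $h\le H$,*
$$v_k(\nu\circ_{h-J}\pi^k,\xi^k)\ge v_k(\nu\circ_h\pi^{k-1},\xi^k).$$

*Proof.* Inequality (2) is the classical policy improvement property. If $V^{\pi'}_{h+1}\ge V^\pi_{h+1}$, then $V_h^{\pi'}(s)\ge Q_h^\pi(s,\pi'_h(s))=\max_aQ_h^\pi(s,a)\ge V_h^\pi(s)$, so backward induction applies.

For $h\ge1$, the policies $\nu\circ_{h-1}\pi'$ and $\nu\circ_h\pi$ agree before period $h$. From that period on, their values are $V^{\pi'}_h(s)$ and $Q^\pi_h(s,\nu_h(s))$. So the first is at least as good. The same holds for $h\le0$. Apply this $J$ times. ∎

**Reduction to bounding online prediction error.** Call episode $t$ *accurate* if, for all $z$,
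$$\big|\hat R^t_z-R_z+\langle\hat P^t_z-P_z,V^*_{h+1}\rangle\big|\le 2\sigma_t(z)/\sqrt{HS}.$$
Fix the data of episode $t$, let $x$ be standard Gaussian, and define
$$F(\lambda)=\mathbb E f_t(\lambda x),\qquad G=\mathbb E\,(f_t(x)-V^*)^+.$$

**Lemma 4.** *If episode $t$ is accurate, then $V^*-F(1)\le240G$. If also a random policy $\pi$ satisfies $\mathbb E\,v_t(\pi,x)\ge F(1)-G/2-\epsilon$ with $\epsilon\ge0$, then*
$$\mathbb E[V^*-V(\pi)]\le482\big(\mathbb E|v_t(\pi,x)-V(\pi)|+\epsilon\big).$$

*Proof.* We begin as in [10, Lemma 5]. Let $\pi^*$ be optimal from every state of the true MDP, and let $d$ be its occupancy measure under $\hat P^t$. It is supported on at most $HS$ pairs. Put $s^2=\sum_zd(z)^2\sigma_t(z)^2$.

By (1) and Cauchy–Schwarz, $v_t(\pi^*,0)\ge V^*-2s$. Hence $f_t(x)\ge V^*+s(Z-2)$ for a standard normal $Z$. This gives $V^*-F(1)\le2s$ and $G\ge s\,\mathbb E(Z-2)^+\ge s/120$, which proves the first claim.

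Write $Y=v_t(\pi,x)$ and $w=\mathbb E|Y-V(\pi)|$. Since $Y\le f_t(x)$ and $V(\pi)\le V^*$,
$$G\le\mathbb E(Y-V^*)^++\mathbb E[f_t(x)-Y]\le w+G/2+\epsilon .$$
Thus $G\le2w+2\epsilon$. Finally, $\mathbb E[V^*-V(\pi)]\le240G+(G/2+\epsilon)+w$. ∎

**Sensitivity to the scale of the noise.** Drift shrinks the old noise by the factor $\rho$, so we need to know how fast $F$ can change. A direct comparison of Gaussian densities would involve the dimension $HSA$. The next lemma removes the polynomial dependence on $A$, in the spirit of Nazarov's inequality [7].

**Lemma 5.** *Let $\gamma=1/(12L^{3/2}\sqrt{HS})$. For any data, $F(1+\gamma)-V^*\le3G+O(1/K)$.*

*Proof.* Put $\theta=(HSL)^{-1/2}=12\gamma L$, and define $x'$ by $\Phi(x'_z)^{1+\theta}=\Phi(x_z)$. Its coordinates are independent with distribution function $\Phi^{1+\theta}$.

We claim that $(1+\gamma)x_z\le x'_z$ whenever $x_z\le\sqrt L$. For $x_z\le0$ this follows from $x'_z\ge x_z$. For the other case let $\kappa=-\log\Phi$. On $[0,2\sqrt L]$, the Mills ratio bound gives
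$$-(\log\kappa)'(y)\le\frac{2\Phi'(y)}{1-\Phi(y)}\le2(1+y)\le6\sqrt L .$$
So $\kappa((1+\gamma)x_z)\ge e^{-\theta/2}\kappa(x_z)\ge\kappa(x_z)/(1+\theta)=\kappa(x'_z)$. As $\kappa$ decreases, the claim follows.

Let $\phi=(f_t-V^*)^+$. Both $\phi(x)$ and $\phi((1+\gamma)x)$ have fourth-moment norm $O(H\sqrt{\beta_KL})$. Also $\mathbb P(\|x\|_\infty>\sqrt L)\le e^{-L/4}$. Monotonicity and Cauchy–Schwarz therefore give
$$F(1+\gamma)-V^*\le\mathbb E\,\phi(x')+O(1/K).$$

Now consider the array of optimal values $(V_h(s))_{h,s}$ in the perturbed MDP. Under noise $x$, given the values in later periods, those in period $h$ are independent. Each has a distribution function of the form $\Psi_{h,s}(y)=\prod_a\Phi((y-c_a)/\sigma_a)$. Under $x'$ the corresponding function is $\Psi_{h,s}^{1+\theta}$. The likelihood ratio of the two arrays is thus
$$\Gamma=\prod_{h,s}(1+\theta)\,\Psi_{h,s}(V_h(s))^\theta\le e^{\theta X},\qquad X=\sum_{h,s}(1-E_{h,s}).$$
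Here the $E_{h,s}=-\log\Psi_{h,s}(V_h(s))$ are independent unit exponentials under $x$.

For $\lambda\ge0$ we have $\mathbb Ee^{\lambda X}\le e^{\lambda^2HS/2}$. Hence $\mathbb E\Gamma^4\le e^{8/L}$ and $\mathbb P(\Gamma>e)\le e^{-L/2}$. By Hölder's inequality, $\mathbb E\phi(x')=\mathbb E[\phi(x)\Gamma]\le eG+O(1/K)$. ∎

**Online prediction error bounds.** Define
$$W_k=|v_k(\pi^k,0)-V(\pi^k)|+|v_k(\pi^k,\xi^k)-v_k(\pi^k,0)|.$$
The following estimates are standard and are proved in the appendix.

**Lemma 6.** *Under any of the three schedules:*

1. *Episode $t$ is accurate with probability at least $1-1/t$.*
2. *For every fixed $I\subseteq\{1,\dots,K\}$,* $\ \sum_{k\in I}\mathbb EW_k=\tilde O\big(H^{5/2}S\sqrt{A|I|}+H^{9/2}S^{5/2}A\big)$.
3. *There are random $D_i\ge0$ with $|v_{i+1}(\pi,x)-v_i(\pi,x)|\le D_i(1+\|x\|_\infty)$ for all $\pi$ and $x$. On every sample path, $\sum_{i<K}D_i=\tilde O(H^{7/2}S^{3/2}A)$.*

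Write $\mathrm{reg}_k=\mathbb E[V^*-V(\pi^k)]$.

*Proof of Theorem 1(a).* Consider a block of episodes $t,\dots,k$ sharing the noise $x$. Put $\mathcal E=(1+\|x\|_\infty)\sum_{i=t-1}^{k-1}D_i$, with $D_0=0$.

Suppose the block has full length $m$. Apply Lemma 3 in each of its episodes, starting from $h=H$, with $\nu$ maximizing $v_t(\cdot,x)$. This gives $v_t(\pi^k,x)\ge f_t(x)-2\mathcal E$. Since $x$ is independent of the data of episode $t$, Lemma 4 yields
$$\mathrm{reg}_k=O(\mathbb EW_k+\mathbb E\mathcal E+H/t).$$

Now let $i$ be any episode of a block with $t>1$. Lemma 3 with $h=0$ gives $v_i(\pi^i,x)\ge v_{t-1}(\pi^{t-1},x)-\mathcal E$. The first term on the right has conditional mean $v_{t-1}(\pi^{t-1},0)$ given $\mathcal F_{t-1}$. So
$$\mathrm{reg}_i\le\mathrm{reg}_{t-1}+\mathbb E[W_{t-1}+W_i+\mathcal E].$$
The first block costs at most $mH$. Sum over the other episodes, and apply Lemma 6 both to all episodes and to the at most $K/m$ ends of full blocks. ∎

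*Proof of Theorem 1(b).* Fix $k>m+\tau$ and put $t=k-m-\tau$. To separate the noise from the data, take an independent standard Gaussian $\zeta$ and set
$$x^i=\xi^i+\rho^{i-t}(\zeta-\xi^t),\qquad i\ge t.\tag{3}$$
This process is stationary and independent of $\mathcal F_t$, and it has the same innovations as $\xi$. Let
$$\mathcal E_k=\max_{k-m\le i\le k}\ \max_\pi\big|v_i(\pi,\xi^i)-v_t(\pi,x^i)\big|.$$
By Lemma 6(3) and $\rho^\tau\le e^{-L}$, we have $\sum_k\mathbb E\mathcal E_k=\tilde O((m+\tau)H^{7/2}S^{3/2}A)$.

Condition on $\mathcal F_t$ and suppose episode $t$ is accurate. Let $\nu$ maximize $v_t(\cdot,x^{k-m})$. For $r=0,\dots,m$ define
$$\nu^r=\nu\circ_{H-rJ}\pi^{k-m+r},\qquad u_r=\mathbb E\,v_t(\nu^r,x^{k-m+r}).$$
Then $u_0=F(1)$ and $\nu^m=\pi^k$.

Put $i=k-m+r$. The innovation $\zeta^{i+1}$ is independent of $(\nu^r,x^i)$, so Lemma 3 gives
$$u_{r+1}\ge\mathbb E\,v_t(\nu^r,\rho x^i)-2\,\mathbb E\mathcal E_k.$$
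Since $v_t$ is affine in the noise,
$$v_t(\pi,\rho x)=v_t(\pi,x)-\frac\delta\gamma\big[v_t(\pi,(1+\gamma)x)-v_t(\pi,x)\big].$$
Bound $v_t(\pi,(1+\gamma)x)$ by $f_t((1+\gamma)x)$, and write $\Delta_r=F(1+\gamma)-u_r$. We obtain
$$\Delta_{r+1}\le(1+\delta/\gamma)\Delta_r+2\,\mathbb E\mathcal E_k.$$

The hypothesis says that $m\delta/\gamma\le1/500$, so $(1+\delta/\gamma)^m-1\le1/486$. Lemmas 4 and 5 give $\Delta_0\le243G+O(1/K)$. Therefore
$$F(1)-u_m=\Delta_m-\Delta_0\le G/2+3m\,\mathbb E\mathcal E_k+O(1/K).$$
Apply Lemma 4 to $\pi^k$ and $x^k$, and remove the conditioning:
$$\mathrm{reg}_k=O\big(\mathbb EW_k+m\,\mathbb E\mathcal E_k+1/K+H/t\big).$$
The first $m+\tau$ episodes cost at most $H$ each. Sum over $k$, using Lemma 6 and $m\le\min\{H,1/\delta\}$. ∎

## 6 Proof of Theorem 2

Put $\Lambda=(\delta\sqrt S)^{1/4}$. In this section $x\lesssim y$ means $x\le(HL)^cy$ for a universal $c$ that does not depend on $\alpha$. We take $\alpha$ large enough that $\Lambda$ dominates the finitely many such factors that occur.

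**The construction.** Let $g=J$ in case (a) and $g=J+1$ in case (b). The MDP spends its first $H-g-1$ periods in single-action states. These affect no decision, so we ignore them and number the remaining periods $1,\dots,g+1$.

Period $j\le g$ has a state called *gate* $j$, with actions *stop* and *go*. The agent starts at gate 1. Stopping at gate $j$ pays $r_j$, and going leads to the next gate if there is one. There are thus $g+1$ *branches*. Branch $j\le g$, called an *exit*, stops at gate $j$. Branch $g+1$, called the *bottom*, goes at every gate.

After leaving the gates, a branch passes through single-action states of its own. Its last transition enters its own *pool* with probability $p_j$. A pool consists of $N=\lfloor S/(2H)\rfloor$ last-period states, called *cells*, and is always entered at a uniformly random cell.

| Branch | Probability of entering its pool | Actions per cell |
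|---|---|---|
| exit | $\Lambda^3/\sqrt S$ | $S^3$ |
| bottom | $p_*=\Lambda/\sqrt S$ | $S^{17}$ |

The bottom also *spills* into each exit's pool with probability $S^{-9}$. Otherwise a branch ends in a single-action state of its own. All rewards are deterministic, and they are zero except for the following.

- **Case (a).** One action in each bottom cell pays 1, and $r_j=(1-\frac j{4H})p_*$.
- **Case (b).** With $\eta=\delta/(2H)$, set $r_j=1-j\eta$ for $j\le J$, and $r_{J+1}=1$.

In both cases an optimal policy must follow branch $J+1$. The exits' pools play a supporting role. They attract the agent until each exit is well estimated, and the spills later remove that attraction.

**Running out of improvement steps.** The *count* of a branch is the number of earlier episodes that followed it. Let $U_j^k$ be the value of branch $j$ in $\overline M^k$ with the best action in every cell. Let $\tilde U_j^k$ be its value with the cell actions of $\pi^{k-1}$.

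Suppose that *go* has been tried at gates $1,\dots,J$, as it will have been whenever we use this paragraph. An improvement step at gate $j$ then compares exit $j$ with the branch that the current policy reaches after going. The first step of an episode compares the values $\tilde U$. It also optimizes every cell, so later steps compare the values $U$. For $J\ge2$ this has two consequences:

- At gate $g$, the policy $\pi^k$ picks the larger of $U^k_g$ and $U^k_{g+1}$.
- If $\pi^k$ follows the bottom, then $U_{g+1}^k\ge U_j^k$ for every $j$, by (2).

**Lemma 7.** *Suppose that $\tilde U_1^k>\dots>\tilde U_J^k>\tilde U_{g+1}^k$ and $U_1^k>\dots>U_J^k$. In case (b), suppose also that $\pi^{k-1}$ goes at gate $J+1$. Then episode $k$ follows exit 1.*

*Proof.* After the first step, the policy stops at gates $1,\dots,J$. If $j<J$ and the policy stops at gate $j+1$, then after the next step it stops at gate $j$. So after step $r$ it stops at gates $1,\dots,J+1-r$. Take $r=J$. ∎

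**Concentration in a pool.** For a given pool, with cells indexed by $i$, define
$$Y^k=\frac1N\sum_i\max_a\frac{\xi^k_{i,a}}{\sqrt{n_k(i,a)+1}}.$$
Define $\tilde Y^k$ in the same way, with the actions of $\pi^{k-1}$ in place of the maximum. Let $\mu^k$ be the mean of $Y^k$ when the counts are fixed and $\xi^k$ is replaced by an independent standard Gaussian.

**Lemma 8.** *Consider a pool with $B$ actions per cell. Then $0\le\mu^k\lesssim1$ and $0\le\mu^k-\mu^{k+1}\le1/N$. With probability at least $1-1/(100H)$, the following hold for all $k\le K$.*

1. $|Y^k-\mu^k|\lesssim\sqrt{\mu^k/S}+1/(\delta S)$.
2. *For $k\ge2$, the same bound holds for $|\tilde Y^k-\rho\mu^k|$, provided that the pool pays nothing or $\rho=0$.*
3. *After $T\ge1$ visits to the pool, $\mu^k\lesssim\sqrt{SB/T}+1/(\delta S)$. If the pool has paying actions, add $S^{-1/2}$ on the right.*

The proof is in the appendix. By this lemma, the Hoeffding and Bernstein inequalities, and a union bound, the following *good event* has probability at least $0.9$. For all $k\le K$:

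- Lemma 8 holds for every pool, and $\|\xi^k\|_\infty\le\sqrt L$.
- In each cell, more than a tenth of the actions have $\xi^k\ge1$.
- In case (a), the paying action has $\xi^k>0$ in at most 60% of the bottom cells.
- For a branch with count $n\ge1$, every last-period state or pool of probability $q$ has empirical frequency $\hat q$ with $|\hat q-q|\lesssim\sqrt{q/n}+1/n$.
- The first $2S^8$ episodes that follow the bottom do not spill.

**Estimates of the branch values.** Work on the good event. Every perturbed reward is $\lesssim\sqrt S$ in absolute value. For a branch with count $n$, the noise outside the cells contributes $\lesssim\sqrt{S/(n+1)}$ in absolute value.

Set $x_j=\Lambda^2$ for exits and $x_{g+1}=10$. Call branch $j$ *explored* if its count satisfies $n+1>S/x_j^2$. Its pool's empirical frequency is then within a factor of two of $p_j$.

**(E1)** *An explored bottom has $U_{g+1}^k\lesssim\Lambda$. If the pool of an explored branch has had at most $B/10$ visits, then $U_j^k\ge\Lambda^3/4$ for an exit and $U_j^k\ge\Lambda/4$ for the bottom.*

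The upper bound follows from $p_*\sqrt S=\Lambda$, since spills contribute $\lesssim1$. For the lower bounds, each cell has an untried action with $\xi^k\ge1$, so its value is at least $\sqrt S$. The remaining terms are $\lesssim x_j$ in absolute value.

Call a branch *mature* if its count is at least $S^3/10$. Its empirical transition vector then has $\ell_1$ error $\lesssim1/S$, which gives the next estimate.

**(E2)** *For a mature branch whose pool pays nothing, with $r_{g+1}=0$,*
$$\big|U_j^k-r_j-p_j\sqrt{\beta_k}\,Y^k\big|+\big|\tilde U_j^k-r_j-p_j\sqrt{\beta_k}\,\tilde Y^k\big|\lesssim S^{-1/2}.$$

Call an exit *settled* if it is mature and its pool has had at least $S^6$ visits. Any exit with count at least $S^7$ is settled. For a settled exit, Lemma 8 gives $|Y^k|+|\tilde Y^k|\lesssim1/(\delta S)$. Also $\Lambda^3/(\delta S)\le S^{-1/2}$. Hence:

**(E3)** *A settled exit has $|U_j^k-r_j|+|\tilde U_j^k-r_j|\lesssim S^{-1/2}$.*

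**(E4)** *In case (a), while the bottom's count is at most $S^{19}$, the policy $\pi^k$ uses the paying action in at most 60% of the bottom cells.*

Here $\Lambda=S^{1/8}$, so each bottom cell has had $\lesssim S^{17+5/8}$ visits. At least nine tenths of its actions therefore have count $\lesssim S^{5/8}$. One of these has $\xi^k\ge1$, and its perturbed reward exceeds 1. So the paying action can be chosen only when its noise is positive.

**Reaching a state in which the exits are settled.** Let $k_0$ be the first episode at whose start some branch with index above $J$ has count $S^7$. Put $k_1=k_0+S^8$. Let $k_2$ be the first episode at whose start the bottom has count $S^{16}$. These times may be infinite.

**Lemma 9.** *With probability at least $1/2$, the good event holds, all branches are explored in episodes $k_1\le k\le K$, and all exits are settled in episodes $k_2\le k\le K$.*

*Proof.* **Every branch becomes explored.** Split the $S^8$ episodes starting at $k_0$ into windows of length $\tau+1$. Consider a window $t+1,\dots,k$ at whose start some branch is unexplored, and let $j$ be the first such branch.

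Fix the data at the start of the window, and write the noise in the value of branch $j$ as $\sqrt\beta\,\langle c,\xi\rangle$, using action 1 in each cell. Omit from $c$ the *go* pairs of gates $1,\dots,J$. They have count at least $S^7$, so on the good event their total noise is at most 1 in absolute value. Define $c'$ likewise, using the cell actions of $\pi^{k-1}$. The coordinate of the branch's last gate action shows that
$$\|c\|_2,\ \|c'\|_2\ge x_j/\sqrt S.$$

Call the window *lucky* if
$$\langle c,\xi^{k-1}-\rho^\tau\xi^t\rangle\ge\sqrt{1-\rho^{2\tau}}\,\|c\|_2\quad\text{and}\quad\langle c',\zeta^k\rangle\ge\|c'\|_2.$$
Given $\mathcal F_t$, this has probability $\Phi(-1)^2>1/40$. Windows that start with no unexplored branch are declared lucky. Since $\tau\lesssim\sqrt S$, a Chernoff bound gives more than $HS^7$ lucky windows with probability at least $0.9$.

Suppose $k_1\le K$ and the good event holds. We claim that a lucky window with an unexplored branch $j$ contains an episode that follows a branch of count below $S^7$. There are at most $HS^7$ such episodes in all, so the claim implies that every branch is explored at $k_1$.

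To prove the claim, assume that $j$ is not followed in the window. No spill occurs before $k_1$, so the data defining $c$ and $c'$ do not change. The pool of $j$ pays nothing, because in case (a) the bottom is already explored at $k_0$. Thus $\pi^{k-1}$ maximizes the noise in each of its cells, and
$$\langle c',\xi^{k-1}\rangle\ge\langle c,\xi^{k-1}\rangle\ge\|c\|_2/2.$$
Using $\beta_k\ge\beta_{k-1}\ge S$ and $\rho+\sqrt{1-\rho^2}\ge1$, we get
$$U_j^{k-1}\ge x_j/2-1,\qquad \tilde U_j^k\ge x_j/2-1.$$

By (E1) and (E3), any other branch with count at least $S^7$ has $U$ below $x_j/2-1$. If $j>J$, we are in case (b), and the other branch at gate $J+1$ has such a count. So $\pi^{k-1}$ selects $j$ at that gate.

Now apply Lemma 3 with $h=J$ and a policy $\nu$ that follows branch $j$. Whether or not $j>J$, it shows that the branch followed in episode $k$ has value at least $\tilde U_j^k$. Its count is therefore below $S^7$, as claimed.

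**Every exit becomes mature.** Suppose $k_2\le K$. The bottom's count at $k_1$ is at most $2S^8$, so $k_1<k_2$.

If $J\ge2$, consider the first episode $k\ge k_1$ that follows the bottom. Every exit has $U_j^k\le U_{g+1}^k\lesssim\Lambda$. By (E1), its pool has had more than $S^3/10$ visits. None of them is a spill, so the exit is mature.

If $J=1$, we are in case (a). Given $\mathcal F_{k-1}$, the difference $\tilde U_1^k-\tilde U_2^k$ is Gaussian. Whenever its mean is positive, the exit is followed with conditional probability at least $1/2$. Outside an event of probability $0.1$, any run containing $S^4$ such episodes follows the exit in at least $S^3$ of the first $S^4$. For $k_1\le k<k_2$, the bottom is mature and the exit has been tried, so (E4) makes the mean at least $0.75p_*-0.7p_*>0$. There are more than $S^4$ such episodes, so the exit is mature at $k_2$.

**Every exit becomes settled.** By episode $k_2$, each exit's pool has received at least $S^{16}S^{-9}/2\ge S^6$ spills. ∎

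In the remaining proofs we work on the event of Lemma 9.

*Proof of Theorem 2(a).* Suppose the bottom has count $S^{19}$ at the start of an episode $k\le K$. Its pool has had at least $S^{18.5}/2$ visits. Lemma 8 gives $\mu^k\lesssim S^{-1/4}$ and then $\sqrt{\beta_k}\,|\tilde Y^k|\lesssim S^{-1/8}$. By maturity and (E4),
$$\tilde U^k_{g+1}-0.6\,p_*\lesssim p_*S^{-1/8}+S^{-1/2},$$
so $\tilde U^k_{g+1}\le0.7p_*$.

The exit rewards are at least $0.75p_*$ and decrease in steps of $p_*/(4H)$. By (E3), Lemma 7 applies, and the episode follows exit 1. Hence the bottom's count never exceeds $S^{19}$.

At least $K/2$ episodes therefore lose at least $p_*/(4H)$ each. The regret is at least $p_*K/(16H)\ge K/\sqrt S$. ∎

*Proof of Theorem 2(b).* Put $b^k=p_*\sqrt{\beta_k}\,\mu^k$, where $\mu^k$ refers to the bottom's pool. For $k\ge k_2$, Lemma 8, (E2) and (E3) give the following approximations, each with error at most $\eta/4$:
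$$U^k_{g+1}\approx b^k,\qquad \tilde U^k_{g+1}\approx\rho\,b^k,\qquad U_j^k\approx r_j,\quad \tilde U_j^k\approx r_j\quad(j\le g).$$

We show by induction that $b^k\ge1+\eta$ for $k_2\le k\le K$. By (E1), $b^{k_2}\ge2$. The sequence decreases only after an episode that follows the bottom, and then by at most $p_*\sqrt{\beta_K}/N\le\eta$. So it suffices to show that the bottom is not followed when $b^k\le1+2\eta$ and $b^{k-1}\ge1+\eta$.

In that situation $U_{g+1}^{k-1}>U_{J+1}^{k-1}$, so $\pi^{k-1}$ goes at gate $J+1$. Since $\delta=2H\eta$,
$$\tilde U_{g+1}^k\le1+2\eta-\delta+\eta/4<1-J\eta-\eta/4\le\tilde U_J^k.$$
The remaining inequalities of Lemma 7 hold because the $r_j$ with $j\le J$ decrease in steps of $\eta$. So the episode follows exit 1, which completes the induction.

Together with (E1), which covers $k_1\le k\le k_2$, this gives $U_{g+1}^k\ge1+3\eta/4$ for all $k_1\le k\le K$. In these episodes the optimal exit $J+1$ cannot be followed once it is settled. In particular, it cannot be followed once its count reaches $S^7$. Before $k_1$ it is followed at most $2S^8$ times.

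So the optimal exit is followed at most $2S^8\le K/2$ times in total. Every other episode loses at least $\eta$, and the regret is at least $\eta K/4=\delta K/(8H)$. ∎

## References

[1] P. Agrawal, J. Chen, N. Jiang. Improved worst-case regret bounds for randomized least-squares value iteration. AAAI, 2021.

[2] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

[3] Q. Cai, Z. Yang, C. Jin, Z. Wang. Provably efficient exploration in policy optimization. ICML, 2020.

[4] A. Cassel, H. Luo, A. Rosenberg, D. Sotnikov. Near-optimal regret in linear MDPs with aggregate bandit feedback. ICML, 2024.

[5] Y. Efroni, N. Merlis, M. Ghavamzadeh, S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. NeurIPS, 2019.

[6] M. Lagoudakis, R. Parr. Least-squares policy iteration. JMLR, 2003.

[7] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. Geometric Aspects of Functional Analysis, 2003.

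[8] I. Osband, B. Van Roy, Z. Wen. Generalization and exploration via randomized value functions. ICML, 2016.

[9] I. Osband, B. Van Roy, D. Russo, Z. Wen. Deep exploration via randomized value functions. JMLR, 2019.

[10] D. Russo. Worst-case regret bounds for exploration via randomized value functions. NeurIPS, 2019. arXiv:1906.02870.

[11] L. Shani, Y. Efroni, A. Rosenberg, S. Mannor. Optimistic policy optimization with bandit feedback. ICML, 2020.

[12] J. Tarbouriech, T. Lattimore, B. O'Donoghue. Probabilistic inference in reinforcement learning done right. NeurIPS, 2023.

[13] H. van Hasselt. Double Q-learning. NeurIPS, 2010.

[14] H. van Hoof, D. Tanneberg, J. Peters. Generalized exploration in policy search. Machine Learning, 2017.

[15] Z. Xiong, R. Shen, Q. Cui, M. Fazel, S. Du. Near-optimal randomized exploration for tabular Markov decision processes. NeurIPS, 2022.

[16] A. Zanette, D. Brandfonbrener, E. Brunskill, M. Pirotta, A. Lazaric. Frequentist regret bounds for randomized least-squares value iteration. AISTATS, 2020.

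## A Omitted Proofs

### A.1 Proof of Lemma 6

Regard the successive observations at each pair as an i.i.d. sequence drawn in advance.

**Part 1.** The threshold defining accuracy equals $H\sqrt{2\log(2HSAt)/(n+1)}$, where $n=n_t(z)$. For $n=0$ the error is at most $H$, which is below the threshold. For each pair and each $1\le n<t$, Hoeffding's inequality bounds the failure probability by $1/(HSAt^2)$. Take a union bound.

**Part 2.** By the Hoeffding and Bernstein inequalities, the following hold for all $k\le K$, $z$ and $s'$ outside an event of probability $e^{-L/4}$:
$$\|\xi^k\|_\infty=\tilde O(1),\qquad |\hat R^k_z-R_z|+\|\hat P^k_z-P_z\|_1=\tilde O\Big(\sqrt{\tfrac{S}{n_k(z)+1}}\Big),$$
$$\hat P_z^k(s')\le\Big(1+\frac1H\Big)P_z(s')+\tilde O\Big(\frac H{n_k(z)+1}\Big).$$
By Cauchy–Schwarz, the exceptional event contributes $O(1)$ to the sum.

Let $d_k$ be the true occupancy measure of $\pi^k$. By (1), the first term of $W_k$ is
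$$\tilde O\Big(H\sum_zd_k(z)\sqrt{S/(n_k(z)+1)}\Big).$$
The second term is at most $\|\xi^k\|_\infty$ times the value of $\pi^k$ under transitions $\hat P^k$ and rewards $\sigma_k$. The value functions of that model lie in $[0,H\sqrt{\beta_K}]$. Following [2], insert the bound on $\hat P^k_z(s')$ into its Bellman equations and use $(1+1/H)^H\le e$. Together the two terms give
$$W_k=\tilde O\bigg(\sum_zd_k(z)\Big[\frac{H^{3/2}\sqrt S}{\sqrt{n_k(z)+1}}+\frac{H^{7/2}S^{3/2}}{n_k(z)+1}\Big]\bigg).$$

In expectation, the sum over $d_k$ can be replaced by a sum over the visited pairs $z_h^k$. The result follows from
$$\sum_{k\in I}\sum_h\frac1{\sqrt{n_k(z^k_h)+1}}\le2H\sqrt{SA|I|},\qquad\sum_{k\le K}\sum_h\frac1{n_k(z_h^k)+1}\le HSA(1+\log K).$$

**Part 3.** Episode $i$ changes the data at one pair per period. If that pair had count $n$, then $\hat R$, $\hat P$ (in $\ell_1$) and $(n+1)^{-1/2}$ each change by at most $2/(n+1)$. Perturbed value functions are bounded by $H(1+\sqrt{\beta_K}\|x\|_\infty)$. By (1) we may take
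$$D_i=3H\big(1+\sqrt{\beta_K}\big)\sum_h\frac1{n_i(z_h^i)+1}+H\big(\sqrt{\beta_{i+1}}-\sqrt{\beta_i}\big).$$
Summing over $i$ completes the proof. ∎

### A.2 Proof of Lemma 8

For standard Gaussian $\zeta$, the function $s\mapsto\mathbb E\max_as_a\zeta_a$ is convex, even and 1-Lipschitz in each coordinate. It is therefore nondecreasing in each $s_a\ge0$. On $[0,1]^B$ it lies between $0$ and $\sqrt{2\log B}$. An episode visits at most one cell, so the claims about $\mu^k$ follow.

Keeping only the action with the largest $s_a$ and one other action shows that $\mathbb E\max_as_a\zeta_a\ge\max_as_a/\sqrt{2\pi}$. Since $s_a^2\le s_a$,
$$\frac1{N^2}\sum_i\max_a\frac1{n_k(i,a)+1}\le\frac{3\mu^k}N.\tag{4}$$
For fixed counts, $Y^k$ is thus a $\sqrt{3\mu^k/N}$-Lipschitz function of the noise.

Each concentration inequality below is applied with failure probability at most $e^{-L/4}$, followed by a union bound over episodes. We also use $\|\xi^k\|_\infty\lesssim1$.

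**Part 1.** For $k>\tau$, put $t=k-\tau$. Replace the counts by those of episode $t$, and replace $\xi^k$ by $x^k$ from (3). At most $\tau$ cells have different counts, so $Y^k$ changes by $\lesssim\tau/N$. The new noise is independent of the new counts. Gaussian concentration and (4) give
$$|Y^k-\mu^t|\lesssim\sqrt{\mu^t/N}+\tau/N.$$
Finish with $0\le\mu^t-\mu^k\le\tau/N\lesssim1/(\delta S)$. For $k\le\tau$, use the deterministic counts of episode 1 and leave the noise unchanged.

**Part 2.** Substitute $\xi^k=\rho\xi^{k-1}+\sqrt{1-\rho^2}\,\zeta^k$ into $\tilde Y^k$. Given $\mathcal F_{k-1}$, the second contribution is centered Gaussian, with variance bounded by (4).

The first contribution vanishes if $\rho=0$. If the pool pays nothing, then $\pi^{k-1}$ attains the maxima in $Y^{k-1}$. The first contribution is then within $\|\xi^{k-1}\|_\infty/N$ of $\rho Y^{k-1}$, and Part 1 applies.

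**Part 3.** Let $\epsilon=S^{-1/2}$ if the pool has paying actions, and $\epsilon=0$ otherwise. Since $\pi^k$ maximizes the perturbed reward in each cell and $\beta_k\ge S$,
$$Y^k-\epsilon\le\|\xi^k\|_\infty\cdot\frac1N\sum_i\frac1{\sqrt{n_k(i,\pi^k(i))+1}}.$$
Given the past, the current noise, and that the pool is entered, the average on the right is the conditional mean of $(n+1)^{-1/2}$ at the visited pair.

Over the first $T$ visits, the realized values of $(n+1)^{-1/2}$ sum to at most $2\sqrt{NBT}$. By Azuma's inequality, their conditional means sum to $\lesssim\sqrt{NBT}$. So the average of $Y^k$ over these visits is $\lesssim\sqrt{SB/T}+\epsilon$.

Part 1 implies $\mu^k-2Y^k\lesssim1/(\delta S)$. Since $\mu^k$ is nonincreasing, its value after the $T$ visits is at most its average over them, and the claim follows. ∎
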